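\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\cov}{\mathsf{N}}
\newcommand{\Ball}{\operatorname{Ball}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\half}{\tfrac12}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\newcommand{\Mhat}{\widehat M}

\title{\bf Stochastically Transitive Models and Their Mixtures:\\ Exact Asymptotics of the Minimax Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When each pair among $n$ items is compared once, the minimax mean-squared error for estimating a strongly stochastically transitive (SST) matrix of winning probabilities lies between $c/n$ and $C(\log n)^2/n$, by a theorem of Shah, Balakrishnan, Guntuboyina and Wainwright. We replace these bounds by asymptotic equalities, and weaken the hypothesis to allow a mixture of $k$ SST matrices with unrelated orderings. For $k=1$, the risk is $(\kappa+o(1))/n$ for a constant $\kappa\ge1$. For $2\le k=o(\sqrt n)$, it is
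\[
\frac{1+o(1)}{n}\,\min\Big\{\Big\lfloor\frac k2\Big\rfloor\log\frac nk,\;\; k\log\frac n{k^2}\Big\},
\]
and for $k\ge\sqrt n$ it is of order $n^{-1/2}$. A logarithm thus becomes necessary at the second component, a third component costs nothing more to first order, and the formula changes at $k=n^{1/3}$. The results extend to partial observations. The main tools are two bounds on the number of ways in which a vector can be approximated by a sum of points from $k$ monotone chains.
\end{abstract}

\section{Introduction}

Sporting results, consumer choices and preference surveys all take the form of noisy comparisons between two items. A basic task is to estimate, for each pair, the probability that the first item wins. With one observation per pair, this is possible only under a structural assumption. Strong stochastic transitivity (SST) is a mild one: the items can be ranked so that a better item does at least as well as a worse item against every opponent.

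The main theorem of Shah, Balakrishnan, Guntuboyina and Wainwright~\cite[Theorem 1]{SBGW} states that the minimax risk over $n\times n$ SST matrices, in normalized squared Frobenius norm, lies between
\begin{equation}\label{eq:old}
\frac cn\qquad\text{and}\qquad \frac{C\log^2n}{n}.
\end{equation}
Two questions follow. How does the risk behave exactly? And how far can the assumption of a single ranking be relaxed while keeping a guarantee of this strength? For the second question, the natural relaxation, suggested in the discussion of~\cite{SBGW}, is a mixture of $k$ SST matrices. It arises when each comparison is made by a judge drawn from $k$ types, each with its own ranking. In this paper we treat both questions together.

\paragraph{Our contributions:}
Our main result (Theorem~\ref{thm:main}) gives the minimax risk with its exact leading constant for all $2\le k=o(\sqrt n)$. For fixed $k\geq 2$ it equals $(\lfloor k/2\rfloor+o(1))(\log n)/n$. For the SST class itself, we show that $n$ times the risk converges to a finite limit $\kappa$. We do not evaluate $\kappa$, but we prove that $\kappa\geq1$. We also find the order of the risk for every $k$, up to and including the convex hull of the SST class. In particular, the upper bound in~\eqref{eq:old} remains true for mixtures of $k$ SST matrices if and only if $k=O(\log n)$. Theorem~\ref{thm:partial} extends the results to the case where each pair is observed with probability $p$.

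\paragraph{Related work:}
Chatterjee~\cite{Cha} showed that SST matrices can be estimated consistently. The upper bound in~\eqref{eq:old} rests on entropy estimates for bivariate monotone functions~\cite{GW}; see also~\cite{CGS}. Much subsequent work concerns polynomial-time estimators~\cite{MPW,LM,PCV}, and gives rates up to logarithmic or subpolynomial factors; see the survey~\cite{CV}. Mao, Weed and Rigollet~\cite{MWR} obtained rates without logarithms for estimating the ranking in the noisy sorting model.

The closest earlier result on mixtures is due to Shah, Balakrishnan and Wainwright~\cite[Theorem 1]{SBW}. For matrices of permutation rank $k$, which include mixtures of $k$ SST matrices, they prove an upper bound of order $k(\log n)^{2.01}/n$. Their lower bound of order $k/n$ uses general matrices of non-negative rank $k$, and by our results it fails for mixtures when $k\gg\sqrt n$.

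Several of our tools are adapted from earlier work. The estimator is Vovk's aggregating algorithm~\cite{Vov}, turned into a batch estimator by averaging as in~\cite{YB}. We discard an initial part of the sequence, a device used for instance in~\cite{ACSZ}, so that the risk depends on local entropy in the sense of Le Cam~\cite{LeC}. Related localized bounds appear in~\cite{MVZ}. We encode a sorted matrix by an adaptive dyadic partition~\cite{BS,CDDD}, whose size we control by an inequality akin to the weak-type estimates of~\cite{BSVY}. We pass from components to their sum by Maurey's sampling argument~\cite{Pis}, in a multilevel form similar to~\cite{RG}. The lower bound builds on the spike priors of sparse estimation~\cite{DJHS}, and is related to the all-or-nothing phenomenon~\cite{NZ}. To our knowledge, the counting bounds for sums of chains (Lemma~\ref{lem:sumchains}), which determine the constants, and the construction that matches them are new.

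\paragraph{Organization:}
Section~\ref{sec:background} sets up the problem. The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:discussion} lists some remaining questions.

\section{Background and problem formulation}\label{sec:background}

A \emph{comparison matrix} is a matrix $M\in[0,1]^{n\times n}$ with $M_{ij}+M_{ji}=1$ for all $i,j\in[n]$. The entry $M_{ij}$ is the probability that $i$ beats $j$. Adding a scalar to a matrix means adding it to every entry, and logarithms are natural.

\subsection{Estimation of pairwise comparison probabilities}

For an unknown comparison matrix $M^*$, we observe independent outcomes $Y_{ij}\sim\operatorname{Ber}(M^*_{ij})$, $i<j$. The minimax risk over a class $\C$ is
\[
R(\C)=\inf_{\Mhat}\sup_{M^*\in\C}\frac1{n^2}\,\E\fro{\Mhat-M^*}^2,
\]
where the infimum is over all functions of the observations.

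\subsection{Strong stochastic transitivity and mixtures}

A comparison matrix is \emph{SST} if there is a permutation $\pi$ of $[n]$ such that $M_{i\ell}\ge M_{j\ell}$ for all $\ell$ whenever $\pi(i)<\pi(j)$. For $k\ge1$, define
\[
\C_k=\Big\{\sum_{a=1}^kw_aM^{a}\ :\ w_a\ge0,\ \sum_{a=1}^kw_a=1,\ \text{each $M^a$ is SST}\Big\},\qquad R_{n,k}=R(\C_k).
\]
The weights, the components and their $k$ permutations are all unknown. Thus $\C_1$ is the SST class, and $\C_\infty=\bigcup_k\C_k$ is its convex hull. The hull contains the pairwise marginals of every distribution on rankings.

\subsection{Cancellation between components}

All our lower bounds use the following matrices. Split the items into \emph{free} items and \emph{reference} items, give each item a score $z_i\in\R$, and let $\phi:\R\to[0,\half]$ be non-decreasing. Set
\begin{equation}\label{eq:bipartite}
M_{ij}=1-M_{ji}=\half+\phi(z_j-z_i)\qquad\text{for a free item $i$ and a reference item $j$,}
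\end{equation}
and let all other entries equal $\half$. This matrix is SST: list the free items by increasing score, and then the reference items by increasing score.

Number the reference items $1,2,\ldots$. One matrix of the form~\eqref{eq:bipartite} can give each free item $i$ the profile $\one\{j\ge z_i\}$, up to scale, and another can give it the profile $\one\{j\le z_i\}$. Their sum is $1+\one\{j=z_i\}$. The two steps, which are easy to locate, have cancelled and left a spike, which is hard to locate. This is the source of the logarithm in the risk for mixtures. The leading constant measures how much can be hidden by such cancellations.

\section{Main results}\label{sec:results}

\subsection{Characterization of the minimax risk}

For an integer $k\ge2$ and a real number $x>k^2$, let
\[
\psi(x,k)=\min\Big\{\Big\lfloor\frac k2\Big\rfloor\log\frac xk,\;\;k\log\frac x{k^2}\Big\}.
\]

\begin{theorem}\label{thm:main}
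\begin{enumerate}
\item[(a)] There is a constant $\kappa\in[1,\infty)$ such that
\[
\lim_{n\to\infty}nR_{n,1}=\sup_nnR_{n,1}=\kappa .
\]
\item[(b)] For every $\eta>0$ there is a number $\beta_0$ such that, whenever $k\ge2$ and $n\ge\beta_0k^2$,
\[
(1-\eta)\frac{\psi(n,k)}n\le R_{n,k}\le(1+\eta)\frac{\psi(n,k)}n .
\]
\item[(c)] There are universal constants $c,C>0$ such that, for all $n\ge2$ and $2\le k\le\infty$,
\[
c\,\frac Kn\log\frac{en}{K^2}\le R_{n,k}\le C\,\frac Kn\log\frac{en}{K^2},\qquad\text{where }K=\min\{k,\sqrt n\}.
\]
\end{enumerate}
\end{theorem}

Part (a) allows a comparison with parametric models at the level of constants. The linear model $M_{ij}=\half+\theta_i-\theta_j$ lies in an affine space of dimension $n-1$, and projection onto that space has risk at most $1/(2n)$. The SST class is therefore harder by a bounded factor, which is asymptotically at least two.

By part (b), both $R_{n,2}$ and $R_{n,3}$ are asymptotic to $(\log n)/n$. For $k=n^{\alpha+o(1)}$ with $k\to\infty$, it gives
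\[
\frac{nR_{n,k}}{k\log n}\longrightarrow
\begin{cases}(1-\alpha)/2&\text{if }0\le\alpha\le1/3,\\ 1-2\alpha&\text{if }1/3\le\alpha<1/2.\end{cases}
\]

The two terms in $\psi$ have the following meaning. At the resolution that matters, an item has about $n/k^2$ possible positions in each of the $k$ rankings. Counting all of them gives the second term. However, only positions that yield nearly the same row of the mixture can be confused with one another. We show that there are at most about $(n/k)^{k/2}$ such tuples of positions, and at most about $n^{\lfloor k/2\rfloor}$ when $k$ is fixed. This gives the first term. The upper bounds are attained by exponential weighting over a finite subset of $\C_k$. We make no claim that this estimator can be computed efficiently.

\subsection{Extension to partial observations}

Suppose now that each pair is compared with a known probability $p\in(0,1]$, independently of everything else. Let $R_{n,k}(p)$ be the minimax risk over $\C_k$, and put $\lambda=np$.

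\begin{theorem}\label{thm:partial}
There are universal constants $c,C,c_0>0$ for which the following hold.
\begin{enumerate}
\item[(a)] For each fixed $p$, we have $\lim_{n\to\infty}\lambda R_{n,1}(p)=\sup_n\lambda R_{n,1}(p)=\kappa(p)$, where $1\le\kappa(p)\le C$.
\item[(b)] For every $\eta>0$ there is a number $\beta_0$, depending only on $\eta$, such that whenever $k\ge2$ and $\lambda\ge\beta_0k^2$,
\[
(1-\eta)\frac{\psi(\lambda,k)}\lambda\le R_{n,k}(p)\le(1+\eta)\frac{\psi(\lambda,k)}\lambda .
\]
\item[(c)] If $\lambda\ge c_0$, $2\le k\le\infty$ and $K=\min\{k,\sqrt\lambda\}$, then
\[
c\,\frac K\lambda\log\frac{e\lambda}{K^2}\le R_{n,k}(p)\le C\,\frac K\lambda\log\frac{e\lambda}{K^2}.
\]
\end{enumerate}
\end{theorem}

For $2\le k=o(\sqrt\lambda)$, the risk thus depends on $n$ and $p$ only through $\lambda$ to first order, even inside the logarithm. The earlier upper bounds~\cite[Theorem 5(a)]{SBGW} and~\cite[Theorem 1]{SBW} involve powers of $\log n$.

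\section{Proofs of main results}\label{sec:proofs}

We prove Theorem~\ref{thm:partial}. Theorem~\ref{thm:main} is the case $p=1$; in its part (c), the finitely many values $n<c_0$ are covered by $0<R_{n,1}\le R_{n,k}\le1$.

The letters $c,C$ denote universal positive constants, and $C_k$ denotes a constant depending only on $k$. Their values may vary between occurrences. A set is \emph{$\epsilon$-separated} if distinct points are more than $\epsilon$ apart. We write $\Ball(X,r)$ for a closed Frobenius ball, and $\cov(\epsilon,\mathcal S)$ for the least number of balls of radius $\epsilon$ covering $\mathcal S$. A $2\epsilon$-separated subset of $\mathcal S$ has at most $\cov(\epsilon,\mathcal S)$ points. Vector norms without a subscript are Euclidean.

\subsection{Proof of the upper bounds}

We use one risk bound and three entropy bounds.

\begin{lemma}\label{lem:oracle}
Let $\Net$ be a finite non-empty set of comparison matrices, and let $\delta\in[0,1)$. There is an estimator $\Mhat$ such that, for every comparison matrix $M^*$ and every $\Net_0\subseteq\Net$,
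\[
(1-\delta)\,\E\fro{\Mhat-M^*}^2\le\min_{M\in\Net}\fro{M-M^*}^2+\frac2p\log\Big(\sqrt{|\Net_0|}+\sum_{M\in\Net\setminus\Net_0}e^{-\delta p\fro{M-M^*}^2/6}\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:single}
There is a universal constant $C_0\ge1$ with the following property. If $\epsilon^2\ge C_0n$ and $\rho\ge1$, then an $\epsilon$-separated subset of $\C_1$ has at most $(C\rho)^{2n}$ points in any ball of radius $\sqrt\rho\,\epsilon$.
\end{lemma}

\begin{lemma}\label{lem:global}
If $1\le k\le\sqrt\lambda$, then
$\log\cov\big(C\sqrt{kn/p},\,\C_k\big)\le kn\log(\lambda/k^2)+Ckn$.
\end{lemma}

For the last bound, fix a sufficiently large constant $C_k^*$, depending only on $k$, and define
\[
\Phi_k(x)=\min\Big\{\frac k2\log\Big(1+\frac xk\Big),\;\;\Big\lfloor\frac k2\Big\rfloor\log(1+x)+C_k^*\Big\}.
\]

\begin{lemma}\label{lem:local}
Suppose that $L=\log\lambda\ge2$, $1\le k\le\sqrt\lambda$ and $\rho\ge1$. For every matrix $X$,
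\[
\log\cov\Big(CL^{1/4}\sqrt{kn/p},\ \C_k\cap\Ball\big(X,\sqrt{\rho kn/p}\big)\Big)\le n\Phi_k(\lambda)+Ckn\big(\sqrt L+\log\rho\big).
\]
\end{lemma}

We first deduce the upper bounds from these lemmas.

\paragraph{One component.}
Let $\Net$ be a maximal $\epsilon$-separated subset of $\C_1$, with $\epsilon^2=C_0n/p$. Apply Lemma~\ref{lem:oracle} with $\delta=\half$ and $\Net_0=\emptyset$. By Lemma~\ref{lem:single}, the sum inside the logarithm is at most
\[
\sum_{\rho=1}^\infty(C\rho)^{2n}e^{-(\rho-1)n/12}\le\Big(\sum_{\rho=1}^\infty(C\rho)^2e^{-(\rho-1)/12}\Big)^n\le e^{Cn}.
\]
Hence, for all $n$ and $p$,
\begin{equation}\label{eq:up1}
\lambda R_{n,1}(p)\le C.
\end{equation}

\paragraph{The global bound.}
Let $k\le\sqrt\lambda$, and let $\Net$ be a maximal subset of $\C_k$ separated by twice the radius in Lemma~\ref{lem:global}. Lemma~\ref{lem:oracle} with $\delta=0$ and $\Net_0=\Net$ gives
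\begin{equation}\label{eq:up2}
\lambda R_{n,k}(p)\le k\log(\lambda/k^2)+Ck .
\end{equation}
Now take $k'=\lfloor\sqrt\lambda\rfloor$. For any $M^*\in\C_\infty$, the average of $k'$ components drawn independently according to the weights has expected squared distance at most $n^2/k'$ from $M^*$. So some point of $\C_{k'}$ is this close to $M^*$. Since Lemma~\ref{lem:oracle} applies to every $M^*$, the estimator built for $\C_{k'}$ shows that $R_{n,\infty}(p)\le C/\sqrt\lambda$. This and~\eqref{eq:up2} prove the upper bound in part (c).

\paragraph{The local bound.}
Let $L=\log\lambda\ge2$ and $k\le\sqrt\lambda$. Let $\Net$ be a maximal $\epsilon$-separated subset of $\C_k$, where $\epsilon$ is twice the larger of the covering radii in Lemmas~\ref{lem:global} and~\ref{lem:local}. Then $\epsilon^2\le C\sqrt L\,kn/p$ and $\log|\Net|\le CknL$. Take $\delta=1/L$, and take $\rho=CL^2$ so large that $\delta\rho kn/6\ge\log|\Net|$. With $\Net_0=\Net\cap\Ball(M^*,\sqrt{\rho kn/p})$, the sum in Lemma~\ref{lem:oracle} is at most one. Bounding $|\Net_0|$ by Lemma~\ref{lem:local}, we obtain
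$(1-1/L)\lambda R_{n,k}(p)\le\Phi_k(\lambda)+Ck\sqrt L$. As $\Phi_k(\lambda)\le kL$, it follows that
\begin{equation}\label{eq:up3}
\lambda R_{n,k}(p)\le\Phi_k(\lambda)+Ck\sqrt{\log\lambda}.
\end{equation}

For the upper bound in part (b), consider any sequence of parameters with $k\geq2$ and $\lambda/k^2\to\infty$. By passing to a subsequence, we may assume that $k$ is constant or tends to infinity. If $k$ is constant, both $\psi(\lambda,k)$ and the right side of~\eqref{eq:up3} equal $(\lfloor k/2\rfloor+o(1))\log\lambda$. If $k\to\infty$, the right side of~\eqref{eq:up3} is at most $(1+o(1))\lfloor k/2\rfloor\log(\lambda/k)$, because $\lambda/k\ge\sqrt\lambda$, and the right side of~\eqref{eq:up2} is $(1+o(1))k\log(\lambda/k^2)$. In both cases $\lambda R_{n,k}(p)\le(1+o(1))\psi(\lambda,k)$, as required.

It remains to prove the four lemmas.

\subsubsection{Proof of Lemma~\ref{lem:oracle}}

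We use the mixability of the square loss~\cite{Vov}: for each probability measure $\nu$ on $[0,1]$, there is $x(\nu)\in[0,1]$ with
\begin{equation}\label{eq:mix}
e^{-2(x(\nu)-y)^2}\ge\int e^{-2(x-y)^2}\,d\nu(x)\qquad\text{for }y\in\{0,1\}.
\end{equation}
Indeed, the curve $x\mapsto(e^{-2x^2},e^{-2(1-x)^2})$ has slope $-\frac{1-x}xe^{4x-2}$, which increases with $x$ while the first coordinate decreases. The curve is therefore the graph of a concave function. Choose $x(\nu)$ to give equality for $y=0$, and apply Jensen's inequality.

Give each pair $e$ an independent uniform time $\tau_e\in[0,1]$, so that $e$ is observed exactly when $\tau_e\le p$. The statistician can generate the times of the observed pairs, and averaging over this extra randomness can only lower the risk. For $t\le p$, give each $M\in\Net$ a probability proportional to
\[
\exp\Big(-2\sum_{e'\ne e:\ \tau_{e'}<t}(M_{e'}-Y_{e'})^2\Big).
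\]
Let $\nu$ be the resulting law of $M_e$, and let $m_e(t)=x(\nu)$. The estimator is the comparison matrix with entries
\[
\Mhat_e=\frac1{(1-\delta)p}\int_{\delta p}^pm_e(t)\,dt .
\]

Put $\xi_e(x)=(x-Y_e)^2-(M_e^*-Y_e)^2$, so that $\E\xi_e(x)=(x-M_e^*)^2$, and let
\[
Z_t=\sum_{M\in\Net}\exp\Big(-2\sum_{e:\ \tau_e\le t}\xi_e(M_e)\Big).
\]
By~\eqref{eq:mix}, at a time $\tau_e\le p$ the process $Z$ is multiplied by at most $\exp(-2\xi_e(m_e(\tau_e)))$. Hence
\begin{equation}\label{eq:telescope}
\sum_{e:\ \delta p<\tau_e\le p}\xi_e(m_e(\tau_e))\le\log\sqrt{Z_{\delta p}}-\half\log Z_p .
\end{equation}
The function $m_e(\cdot)$ is independent of $(\tau_e,Y_e)$. So the left side has expectation
\[
\sum_e\int_{\delta p}^p\E(m_e(t)-M_e^*)^2\,dt\ \ge\ \frac{(1-\delta)p}2\,\E\fro{\Mhat-M^*}^2 .
\]
Keeping one term of $Z_p$ gives $-\half\E\log Z_p\le\frac p2\fro{M-M^*}^2$ for every $M\in\Net$.

Finally, let $d=M_e-M_e^*$, so that $\xi_e(M_e)=d^2-2d(Y_e-M_e^*)$. Hoeffding's lemma gives
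\[
\E e^{-2\xi_e(M_e)}\le1\qquad\text{and}\qquad\E e^{-\xi_e(M_e)}\le e^{-d^2/2}\le1-d^2/3 .
\]
Bound $\sqrt{Z_{\delta p}}$ by the square root of the sum over $\Net_0$ plus the square roots of the other terms. The first inequality and Jensen's inequality handle the former, and the second inequality handles the latter. We get
\[
\E\sqrt{Z_{\delta p}}\le\sqrt{|\Net_0|}+\sum_{M\in\Net\setminus\Net_0}e^{-\delta p\fro{M-M^*}^2/6}.
\]
Taking expectations in~\eqref{eq:telescope} and using the concavity of the logarithm completes the proof. \qed

\subsubsection{Sorted matrices and chains}

Let $\B$ be the set of skew-symmetric matrices $A\in[-\half,\half]^{n\times n}$ whose rows are non-decreasing. Their columns are then non-increasing. Writing $\pi(A)_{ij}=A(\pi(i),\pi(j))$, the centered SST class $\T=\C_1-\half$ consists of the matrices $\pi(A)$ with $A\in\B$. We need two elementary facts.

\begin{itemize}
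\item[(F1)] Let $x$ be a monotone vector whose entries differ by at most one, and cut its index set into intervals of length at most $h$. Replacing the entries in each interval by any one of them changes $x$ by at most $h$ in squared norm. This holds because the oscillations on the intervals sum to at most one.
\item[(F2)] For $A\in\B$ and permutations $\pi,\sigma$, we have
$\fro{\pi(A)-\sigma(A)}^2\le4\sum_i\|A(\pi(i),\cdot)-A(\sigma(i),\cdot)\|^2$.
To see this, change the row permutation and then the column permutation. By skew-symmetry, each change has squared norm equal to the sum on the right.
\end{itemize}

\begin{lemma}\label{lem:shape}
There is a set $\B_0\subset\B$ with $|\B_0|\le e^{Cn}$ such that every matrix in $\B$ is within $C\sqrt n$ of a member of $\B_0$.
\end{lemma}

\begin{proof}
Given $A\in\B$, put $f(x_1,x_2)=\half+A(n+1-x_1,x_2)$, and extend $f$ to $\Z^2$ by clipping each argument to $[1,n]$. Then $f$ takes values in $[0,1]$ and is non-decreasing in each argument. Let $N$ be the power of two in $[n,2n)$. For $x\in\Z^2$ and $\ell\in\{1,2,4,\ldots,N\}$, define
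\[
\alpha(x,\ell)=\ell\big(f(x+(\ell,\ell))-f(x)\big),\qquad \chi(\alpha)=\sqrt\alpha\,\one\{\alpha>1\}.
\]
We claim that every diagonal $\mathcal D=x_0+\Z(1,1)$ satisfies
\begin{equation}\label{eq:diagonal}
\sum_\ell\ell^{-2}\sum_{x\in\mathcal D}\chi(\alpha(x,\ell))\le4 .
\end{equation}
Identify $\mathcal D$ with $\Z$, fix $u\in[N]$, and consider the nested system of intervals $I=[x,x+\ell)$ with $x\equiv u\pmod\ell$. Write $\alpha_I=\alpha(x,\ell)$. Then
\[
\sum_I\frac{\chi(\alpha_I)}{|I|}=\sum_{y\in\Z}\big(f(y+1)-f(y)\big)\sum_{I\ni y}\frac{\one\{\alpha_I>1\}}{\sqrt{\alpha_I}} ,
\]
where terms with $\alpha_I\le1$ are zero. The quantity $\alpha_I$ at least doubles from an interval to its parent, so the inner sum is at most $\sum_{j\ge0}2^{-j/2}<4$. The increments of $f$ sum to at most one. Averaging over $u$ gives~\eqref{eq:diagonal}.

Choose $v$ uniformly in $\{-N+1,\ldots,0\}^2$. The square $v+\{0,\ldots,2N-1\}^2$ contains $[n]^2$. Divide it into four roots of side $N$, and consider all their dyadic subsquares. For such a square $Q$ with least corner $x$ and side $\ell$, put $\alpha_Q=\alpha(x,\ell)$. A given pair $(x,\ell)$ occurs with probability at most $\ell^{-2}$, and the possible corners lie on at most $6N$ diagonals. By~\eqref{eq:diagonal}, we can fix $v$ so that
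\begin{equation}\label{eq:tree}
\sum_Q\chi(\alpha_Q)\le24N .
\end{equation}

Starting from the roots, split a square into its four children whenever $\alpha_Q>1$. Squares of side one are never split. By~\eqref{eq:tree}, at most $Cn$ squares are visited. For each of them let $y_Q=\lfloor\ell f(x)\rfloor$. On a leaf we have $0\le f-y_Q/\ell\le2/\ell$. So the leaves and their values $y_Q$ determine $A$ up to a squared error of at most $4$ per leaf, and $Cn$ in total.

The shift $v$, the tree and the four root values can be written with $Cn$ bits. If $Q'$ is a child of a split square $Q$, then $y_{Q'}-\lfloor y_Q/2\rfloor$ is an integer in $[0,1+\alpha_Q/2]$. A prefix code that uses $O(\log(2+d))$ bits for the integer $d$ writes it with at most $C\sqrt{\alpha_Q}$ bits. By~\eqref{eq:tree}, the whole description has at most $Cn$ bits. Let $\B_0$ contain one matrix for each description that occurs.
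\end{proof}

A \emph{chain} is a finite set of vectors that is totally ordered coordinatewise. For example, the rows of a matrix in $\B$ form a chain. The increments along a chain have non-negative inner products, so
\begin{equation}\label{eq:superadd}
\|g_J-g_1\|^2\ge\sum_{j<J}\|g_{j+1}-g_j\|^2\qquad\text{whenever }g_1\le\cdots\le g_J .
\end{equation}
For $s>0$, let $g_1$ be the least element of the chain, and let $g_{j+1}$ be the least element above $g_j$ at distance more than $s$ from it. Cutting the chain just below each $g_j$ divides it into consecutive \emph{$s$-cells}, each of diameter at most $s$. By~\eqref{eq:superadd}, a chain of diameter $D$ has at most $1+D^2/s^2$ such cells. On a product of chains we use the metric
\[
d(x,y)=\max_a\|x_a-y_a\| .
\]

\begin{lemma}\label{lem:product}
Let $F_1,\ldots,F_N$ be chains, let $c_1,\ldots,c_N$ be vectors, and let $s>0$ and $\rho\ge1$. The set of $x\in\prod_aF_a$ with $\sum_a\|x_a-c_a\|^2\le\rho Ns^2$ can be partitioned into at most $(8\rho)^{2N}$ sets of $d$-diameter at most $s$.
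\end{lemma}

\begin{proof}
Record the positive integers $u_a=1+\lfloor\|x_a-c_a\|^2/s^2\rfloor$. Their sum is at most $2\rho N$, so there are at most $\binom{\lfloor2\rho N\rfloor}N\le(2e\rho)^N$ possibilities. Then record the $s$-cell of $x_a$ in the chain $\{y\in F_a:\|y-c_a\|^2\le u_as^2\}$. There are at most $\prod_a(5u_a)\le(10\rho)^N$ possibilities, by the AM--GM inequality.
\end{proof}

The next lemma is the central step. It constrains only the sum of the points $x_a$, so it must account for all possible cancellations.

\begin{lemma}\label{lem:sumchains}
Let $F_a\subset[-w_a/2,w_a/2]^m$, $a\in[k]$, be chains, where $m\le n$, $w_a\geq0$ and $\sum_aw_a\le1$. Let $c\in\R^m$, $s>0$ and $u\ge1$. The set
\[
\Omega=\Big\{x\in\prod_aF_a\ :\ \Big\|\sum_ax_a-c\Big\|^2\le uks^2\Big\}
\]
can be partitioned into at most $\exp\{\Phi_k(n/s^2)+Ck\log(eu)\}$ sets of $d$-diameter at most $s$.
\end{lemma}

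\begin{proof}
We treat the two terms in the definition of $\Phi_k$ separately.

\emph{The first term.} We partition $\prod_aF_a$ into boxes $I_1\times\cdots\times I_k$ in which the chains are nearly orthogonal. Let $\ell=s\sqrt{n/k}$. Suppose that $I_1,\ldots,I_{a-1}$ have been chosen, and write $\Delta_b=\max I_b-\min I_b$. Partition $F_a$ according to the integer part of the linear functional
\[
x\longmapsto\Big\langle x,\ \frac{\one}{\ell}+\frac1{s^2}\sum_{b<a}\Delta_b\Big\rangle ,
\]
where $\one$ is the all-ones vector, and let $I_a$ range over the parts. Then
\begin{equation}\label{eq:box}
\|\Delta_a\|_1\le\ell\qquad\text{and}\qquad\sum_{b<a}\langle\Delta_a,\Delta_b\rangle\le s^2 .
\end{equation}
By the first inequality for $b<a$, the functional varies over $F_a$ by at most $w_a(n/\ell+k\ell/s^2)=2w_a\sqrt{nk}/s$. Hence the number of boxes is at most
\[
\prod_{a=1}^k\Big(2+\frac{2w_a\sqrt{nk}}s\Big)\le\Big(2+2\sqrt{\frac n{ks^2}}\Big)^k\le8^{k/2}\Big(1+\frac n{ks^2}\Big)^{k/2}.
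\]
If $x,y\in\Omega$ lie in the same box, the second inequality in~\eqref{eq:box} gives
\[
\sum_a\|x_a-y_a\|^2\le\Big\|\sum_a(x_a-y_a)\Big\|^2+2\sum_{b<a}\langle\Delta_a,\Delta_b\rangle\le6uks^2 .
\]
Fixing $y$ and applying Lemma~\ref{lem:product} splits the part of $\Omega$ in each box into at most $(48u)^{2k}$ sets of diameter at most $s$.

\emph{The second term.} For $r\ge s$, let $P_k(r,s)$ be the largest size of a set of $k$-tuples that is $s$-separated in the metric $d$ and whose sums lie in a ball of radius $r$. Here we maximize over all choices of $k$ chains in $[-\half,\half]^m$, and set $P_0=1$. We prove by induction on $k$ that
\begin{equation}\label{eq:parity}
P_k(r,s)\le C_k(r/s)^{2k}(1+n/r^2)^{\lfloor k/2\rfloor}.
\end{equation}
Applied to a maximal $(s/2)$-separated subset of $\Omega$, with $r^2=uks^2$, this gives the required bound once $C_k^*$ is large enough.

A $d$-ball of radius $4r$ contains at most $(1+64r^2/s^2)^k$ points that are $s$-separated, as one sees by cutting each coordinate into $s$-cells. It therefore suffices to show that a $4r$-separated set $\mathcal S$ with sums in a ball of radius $r$ has at most $C_k(1+n/r^2)^{\lfloor k/2\rfloor}$ points. For $k=1$ it has at most one point. So let $k\ge2$ and $|\mathcal S|\ge2$.

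Given $x\in\mathcal S$, let $y$ be a nearest neighbor of $x$ in $\mathcal S$, and choose $D\in\{4r,8r,16r,\ldots\}$ with $D<d(x,y)\le2D$. Put $v_b=x_b-y_b$, and choose $a$ with $\|v_a\|>D$. Since $\|\sum_bv_b\|\le2r\le D/2$,
\[
-\sum_{b\ne a}\langle v_a,v_b\rangle\ge\|v_a\|^2-\frac D2\|v_a\|\ge\frac{D^2}2 .
\]
So there is $b\ne a$ with $|\langle v_a,v_b\rangle|\ge D^2/(2k)$. Let $j$ and $j'$ be the indices of the $D$-cells of $F_a$ and $F_b$ that contain $x_a$ and $x_b$. Call $(D,a,b,j,j')$ the \emph{type} of $x$.

We first count the types. Let $\Delta_a(j)$ be the largest element minus the least element of the union of the $D$-cells of $F_a$ with indices in $[j-4,j+4]$. By~\eqref{eq:superadd}, two points whose cell indices differ by five or more are more than $2D$ apart. Hence $|v_a|\le\Delta_a(j)$ and $|v_b|\le\Delta_b(j')$ coordinatewise, and so
\[
\langle\Delta_a(j),\Delta_b(j')\rangle\ge D^2/(2k).
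\]
On the other hand, telescoping along each residue class modulo $9$ gives $\sum_j\Delta_a(j)\le9\cdot\one$, and likewise for $b$. The inner products therefore sum to at most $81n$ over all $(j,j')$. For given $(D,a,b)$, at most $162kn/D^2$ pairs $(j,j')$ can occur.

Next, consider the points of one type. They are $D$-separated, because each is more than $D$ from its nearest neighbor. In coordinates $a$ and $b$ they differ by at most $D$. After deleting these two coordinates they are therefore still $D$-separated, and their sums lie in a ball of radius $r+2D\le3D$. So there are at most $P_{k-2}(3D,D)$ of them. By induction,
\[
|\mathcal S|\le\sum_Dk^2\cdot\frac{162kn}{D^2}\cdot C_k\Big(1+\frac n{r^2}\Big)^{\lfloor k/2\rfloor-1}\le C_k\Big(1+\frac n{r^2}\Big)^{\lfloor k/2\rfloor}.
\]
This proves~\eqref{eq:parity}.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:single}}

We work with the centered class $\T$. Let $\pi(A')\in\Ball(X,\sqrt\rho\,\epsilon)$ with $A'\in\B$. If $C_0$ is large, Lemma~\ref{lem:shape} gives $A\in\B_0$ within $\epsilon/4$ of $A'$. Let $c_i$ be row $i$ of $X$ sorted in increasing order. Sorting two vectors does not increase their distance, so
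\[
\sum_i\|A(\pi(i),\cdot)-c_i\|^2\le\fro{\pi(A)-X}^2\le4\rho\epsilon^2 .
\]
(A similar rearrangement is used in~\cite[Appendix A]{SBGW}.) Apply Lemma~\ref{lem:product} to $n$ copies of the chain of rows of $A$, with $s^2=\epsilon^2/(16n)$. It divides the tuples $(A(\pi(i),\cdot))_{i\le n}$ into at most $(512\rho)^{2n}$ classes. By (F2), two matrices with the same $A$ and the same class are within $\epsilon/4+2s\sqrt n+\epsilon/4=\epsilon$ of each other. An $\epsilon$-separated set thus has at most $|\B_0|(512\rho)^{2n}$ points in the ball. \qed

\subsubsection{From components to mixtures}

If we approximate each component separately, the errors may line up, and the triangle inequality then loses a factor of $k$ in squared norm. The following lemma removes this loss at an entropy cost of $O(kn)$.

\begin{lemma}\label{lem:maurey}
Let $w_a\ge0$ with $\sum_{a\le k}w_a\le1$, let $X_1,\ldots,X_k\in[-\half,\half]^{n\times n}$, and let $\epsilon^2\ge n$. The set
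\[
\Big\{\sum_aw_aT_a\ :\ T_a\in\T,\ \ \sum_aw_a^2\fro{T_a-X_a}^2\le\epsilon^2\Big\}
\]
can be covered by $e^{Ckn}$ balls of radius $C\epsilon$.
\end{lemma}

\begin{proof}
For $j\ge0$, let $r_j=2^j\sqrt{C_0n}$, and fix a maximal $r_j$-separated set $\T_j\subset\T$. Given $(T_a)$, let $J_a\ge0$ be the least integer with $\fro{T_a-X_a}\le r_{J_a}$. There are at most $e^{kn}$ possible vectors $(J_a)$. For $j<J_a$ choose $T_a^j\in\T_j$ within $r_j$ of $T_a$, and put $T_a^{J_a}=X_a$. Then
\[
T_a^0=X_a+\sum_{t=1}^{J_a}D_{a,t},\qquad D_{a,t}=T_a^{J_a-t}-T_a^{J_a-t+1},\qquad\fro{D_{a,t}}\le3\cdot2^{-t}r_{J_a}.
\]
Every $T_a^j$ lies in $\Ball(X_a,2r_{J_a})$. So by Lemma~\ref{lem:single}, once $J_a$ is fixed, $D_{a,t}$ has at most $e^{Cnt}$ possible values.

Take independent variables $\zeta_{a,t}\sim\operatorname{Ber}(2^{-t})$ and form
\[
\widetilde T=\sum_aw_a\Big(X_a+\sum_{t=1}^{J_a}2^t\zeta_{a,t}D_{a,t}\Big).
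\]
Its mean $\sum_aw_aT_a^0$ is within $r_0\le C\epsilon$ of $\sum_aw_aT_a$. Since $r_{J_a}\le2\fro{T_a-X_a}$ when $J_a\ge1$, we have
\[
\E\fro{\widetilde T-\E\widetilde T}^2\le\sum_{a,t}w_a^22^t\fro{D_{a,t}}^2\le36\epsilon^2,\qquad\E\sum_{a,t}t\zeta_{a,t}\le2k .
\]
By Markov's inequality, some realization is within $C\epsilon$ of $\sum_aw_aT_a$ and has $\sum_{a,t}t\zeta_{a,t}\le6k$. The number of patterns $\zeta$ with this last property is at most $2^{6k}\prod_{a,t}(1+2^{-t})\le e^{Ck}$. For each $(J_a)$ and each such pattern, $\widetilde T$ has at most $e^{6Ckn}$ possible values.
\end{proof}

The next two proofs begin with the same reduction. Given $M\in\C_k$ with $k\le n$, round its weights down to multiples of $1/(kn)$, and replace its sorted, centered components by nearby members of $\B_0$. This produces a matrix
\begin{equation}\label{eq:reduced}
M'=\half+\sum_{a=1}^kw_a\pi_a(A_a),\qquad A_a\in\B_0,\quad\sum_aw_a\le1,\quad\fro{M-M'}\le C\sqrt n .
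\end{equation}
There are at most $e^{Ckn}$ choices of $(w_a,A_a)_{a\le k}$. For an integer $h\ge1$, write $[t]_h=1+h\lfloor(t-1)/h\rfloor$ for the rank $t$ rounded down to a grid of spacing $h$.

\subsubsection{Proof of Lemma~\ref{lem:global}}

Fix $(w_a,A_a)_{a\le k}$ in~\eqref{eq:reduced}. Put $B_a=1+\lfloor\lambda w_a^2\rfloor$ and $h_a=\lceil n/B_a\rceil$, and let
\[
(X_a)_{ij}=A_a\big([\pi_a(i)]_{h_a},[\pi_a(j)]_{h_a}\big).
\]
Applying (F1) to the rows and then to the columns gives $\fro{\pi_a(A_a)-X_a}^2\le4nh_a$. Since $w_a^2h_a\le2/p$,
\[
\sum_aw_a^2\fro{\pi_a(A_a)-X_a}^2\le8kn/p .
\]
A rounded rank in component $a$ takes at most $B_a\le(1+w_a\sqrt\lambda)^2$ values. By the AM--GM inequality, the number of possible tuples $(X_a)$ is at most
\[
\prod_aB_a^n\le(1+\sqrt\lambda/k)^{2kn}\le(4\lambda/k^2)^{kn}.
\]
Applying Lemma~\ref{lem:maurey} to each tuple proves the claim. \qed

\subsubsection{Proof of Lemma~\ref{lem:local}}

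Lemma~\ref{lem:sumchains} would apply to each row of $M'$ if the $k$ orderings of the columns were known. We therefore record these orderings on a small set of columns, and locate every row using those columns alone. Set
\[
h=\lceil1/p\rceil,\qquad\Gamma=\lceil\sqrt L\log(ek)\rceil,\qquad s^2=h/\Gamma ,
\]
and note that $\Gamma\le2k\sqrt L$ and $\log\Gamma\le C\sqrt L$. Let $M\in\C_k\cap\Ball(X,\sqrt{\rho kn/p})$, and let $M'$ be as in~\eqref{eq:reduced}.

\emph{Step 1: choosing the columns.} In each ranking $\pi_a$, divide the items into consecutive groups of size $\Gamma$, leaving fewer than $\Gamma$ at the end. There is a set $S$ with $|S|\le2n/\sqrt L$ that meets every group of every ranking. To see this, include each item independently with probability $1/\sqrt L$, and then add one item from each group that was missed. A group is missed with probability at most $1/(ek)$, so the expected size is at most $n/\sqrt L+n/\Gamma$.

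Record $(w_a,A_a)_{a\le k}$, the set $S$, and the rounded ranks $[\pi_a(j)]_h$ for $j\in S$ and $a\le k$. The logarithm of the number of such records is at most
\[
Ckn+\frac{2kn}{\sqrt L}\log(2\lambda)\le Ckn\sqrt L .
\]

\emph{Step 2: locating the rows.} Put $\bar A_a(t,t')=A_a(t,[t']_h)$. By (F1), each row of $\bar A_a$ is within squared distance $h$ of the same row of $A_a$. The record determines the vectors
\[
f_a(t)=\big(w_a\bar A_a(t,\pi_a(j))\big)_{j\in S},\qquad t\in[n],
\]
which form a chain $F_a\subset[-w_a/2,w_a/2]^S$. Let $c_i=(X_{ij}-\half)_{j\in S}$. Then
\[
\sum_i\Big\|\sum_af_a(\pi_a(i))-c_i\Big\|^2\le\Big\|\half+\sum_aw_a\pi_a(\bar A_a)-X\Big\|_{\mathrm F}^2\le C\rho khn .
\]
For each $i$, record the least positive integer $u_i$ such that the $i$th term on the left is at most $u_iks^2$. Since $\sum_iu_i\le C\rho\Gamma n$, there are at most $(C\rho\Gamma)^n$ possibilities. Then record the class of the tuple $(f_a(\pi_a(i)))_{a\le k}$ in a fixed partition given by Lemma~\ref{lem:sumchains}, with center $c_i$ and parameter $u_i$.

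We have $n/s^2\le\Gamma\lambda$ and $\Phi_k(\Gamma\lambda)\le\Phi_k(\lambda)+\frac k2\log\Gamma$. Also, $\sum_i\log(eu_i)\le n\log(C\rho\Gamma)$ by concavity. The logarithm of the total number of records is therefore at most
\[
n\Phi_k(\lambda)+Ckn(\sqrt L+\log\rho).
\]

\emph{Step 3: matrices with the same record.} Suppose that rankings $(\pi_a)$ and $(\sigma_a)$ give the same record. Fix $a$ and $i$, and put $t=\pi_a(i)$ and $t'=\sigma_a(i)$. Then $\|f_a(t)-f_a(t')\|\le s$.

In rows $t$ and $t'$ of $w_a\bar A_a$, replace the entries in each group of $\pi_a$ by the entry at one chosen member of $S$ in that group. By (F1), this changes each row by at most $w_a^2\Gamma$ in squared norm. The modified rows have squared distance at most $\Gamma s^2=h$ on the groups, and at most $w_a^2\Gamma$ on the leftover columns. Returning from $\bar A_a$ to $A_a$, we find that
\[
w_a^2\|A_a(t,\cdot)-A_a(t',\cdot)\|^2\le C(h+w_a^2\Gamma).
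\]
Summing over $i$ and $a$ and using (F2),
\[
\sum_aw_a^2\fro{\pi_a(A_a)-\sigma_a(A_a)}^2\le Cn(kh+\Gamma)\le C\sqrt L\,kn/p .
\]
For each record, fix one tuple $(\sigma_a)$ that produces it, and apply Lemma~\ref{lem:maurey} with $X_a=\sigma_a(A_a)$. The matrices $M$ with that record are then covered by $e^{Ckn}$ balls of radius $CL^{1/4}\sqrt{kn/p}$. \qed

\subsection{Proof of the lower bounds for mixtures}

We begin with part (b). Fix $\eta\in(0,1)$, and put $\beta=\lambda/k^2$ and $q=\lfloor k/2\rfloor$. Below, $o(1)$ denotes a quantity that tends to zero as $\beta\to\infty$, uniformly in $n$, $p$ and $k\ge2$. We bound the minimax risk from below by a Bayes risk. The prior hides both the locations of the spikes and the way in which the components are paired off to cancel.

\paragraph{Parameters.}
Let $\ell=\log\beta$ and $B=\beta/\ell^4$, and define positive integers
\[
(G,D,m)=\begin{cases}(q,\ \lfloor B/q\rfloor,\ 1)&\text{if }q\le B,\\[2pt]
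\big(\lfloor B/\ell\rfloor,\ 1,\ \big\lfloor q/\lfloor B/\ell\rfloor\big\rfloor\big)&\text{if }q>B.\end{cases}
\]
Put $H=\half\log(DG^2)$. For large $\beta$ we have $GD\le B$, $2mG\le k$ and $\ell/3\le H\le\ell$. In the first case $2mGH=(1-o(1))\,q\log(\lambda/k)$, and in the second $2mGH=(1-o(1))\,k\log\beta$. In both cases,
\begin{equation}\label{eq:target}
2mGH\ge(1-o(1))\,\psi(\lambda,k).
\end{equation}
Let $W$ be the least power of two that is at least $k^2\ell^3/p$. Define $\gamma>0$ and $\theta$ by
\[
2pW\gamma^2=(1-\eta)H,\qquad\theta=2k\gamma .
\]
Then $2GDW\le4n/\ell$ and $\theta^2\le2/\ell^2$; in particular $\theta^2H=o(1)$. From the rows of a Hadamard matrix, choose mutually orthogonal vectors $v_{t,\sigma}\in\{-1,1\}^W$, indexed by $t\in[m]$ and $\sigma\in[G]$.

\paragraph{The prior.}
Take $2GDW$ reference items, indexed by
\[
(r,d,\varepsilon,u)\in[G]\times[D]\times\{+,-\}\times[W],
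\]
and number the pairs $(r,d)$ by $b(r,d)=(r-1)D+d$. The other $(1-o(1))n$ items are free. Independently for each free item $i$ and each $t\in[m]$, draw a \emph{label}. It consists of uniform elements $d_1,\ldots,d_G$ of $[D]$ and two uniform permutations $(\sigma_r^+)_{r\le G}$ and $(\sigma_r^-)_{r\le G}$ of $[G]$, all independent.

We define $2mG$ matrices of the form~\eqref{eq:bipartite}, indexed by $(t,\sigma,\varepsilon)\in[m]\times[G]\times\{+,-\}$. They all use $\phi(x)=2mG\gamma(1+\sign x)$, which takes values in $[0,\theta]$. In component $(t,\sigma,\varepsilon)$, the scores are as follows.
\begin{itemize}
\item The reference item $(r,d,\varepsilon',u)$ has score $3\varepsilon\,b(r,d)+\one\{\varepsilon'=\varepsilon\}\,v_{t,\sigma}(u)$.
\item The free item $i$ has score $3\varepsilon\,b(r,d_r)$, where $r$ is the index with $\sigma_r^\varepsilon=\sigma$ in the label of $(i,t)$.
\end{itemize}
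Let $M^*\in\C_k$ be the average of these components. If a free item has score $3\varepsilon b_0$, then the sign of its score difference with the reference item $(r,d,\varepsilon',u)$ is
\[
\varepsilon\sign\big(b(r,d)-b_0\big)+\one\{b(r,d)=b_0,\ \varepsilon'=\varepsilon\}\,v_{t,\sigma}(u).
\]
For each $(i,t)$, every value $b_0=b(r,d_r)$ is used once with $\varepsilon=+$ and once with $\varepsilon=-$. The first terms therefore cancel, and
\begin{equation}\label{eq:prior}
M^*_{i,(r,d,\varepsilon,u)}=\half+2mG\gamma+\gamma\sum_{t=1}^m\one\{d=d_r(i,t)\}\,v_{t,\sigma_r^\varepsilon(i,t)}(u).
\end{equation}
Entries between two free items or two reference items equal $\half$.

\begin{lemma}\label{lem:guess}
Fix $i$, $t$ and $\varepsilon$. For any rule that guesses the $G$ pairs $(d_r(i,t),\sigma_r^\varepsilon(i,t))$, $r\in[G]$, from the observations, the expected number of correct guesses is at most $o(1)\,G$.
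\end{lemma}

We first finish the proof using this lemma. For fixed $(i,t,r,\varepsilon)$, place the vector $v_{t,\sigma}/\sqrt W$ in row $i$ on the columns $(r,d,\varepsilon,\cdot)$. As $(d,\sigma)$ varies, this gives $DG$ orthonormal vectors. Their spans are mutually orthogonal for different $(i,t,r,\varepsilon)$. By~\eqref{eq:prior}, the projection of $M^*$ onto this span is a known vector plus $\gamma\sqrt W$ times the basis vector indexed by $V=(d_r,\sigma_r^\varepsilon)$.

The posterior variance of a random basis vector is
\[
1-\sum_v\mathbb P(V=v\mid\text{data})^2\ \ge\ 1-\max_v\mathbb P(V=v\mid\text{data}).
\]
Apply Lemma~\ref{lem:guess} to the posterior modes and sum over $(i,t,r,\varepsilon)$. Each pair of items appears twice in the Frobenius norm, so
\[
n^2R_{n,k}(p)\ge(1-o(1))\cdot2\cdot n\cdot2mG\cdot W\gamma^2=(1-o(1))(1-\eta)\,\frac np\cdot2mGH .
\]
Since $\eta$ was arbitrary, \eqref{eq:target} gives the lower bound in part (b).

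For part (c), take $\beta_0\ge e$ from part (b) with $\eta=\half$, and let $c_0=4\beta_0$. The integer $k'=\min\{k,\lfloor\sqrt{\lambda/\beta_0}\rfloor\}$ satisfies $k'\ge2$ and $cK\le k'\le K$. Therefore
\[
R_{n,k}(p)\ge R_{n,k'}(p)\ge\frac{k'}{6\lambda}\log\frac\lambda{k'^2}\ge c\,\frac K\lambda\log\frac{e\lambda}{K^2}.
\]

\paragraph{Proof of Lemma~\ref{lem:guess}:}
We treat $\varepsilon=+$; the other case is the same. Reveal every label except that of $(i,t)$. All bounds below are uniform in the revealed values. Only the comparisons of $i$ with the reference items remain informative. Call those with first index $r$ the data of \emph{slot} $r$.

We first consider an auxiliary prior under which the triples $(d_r,\sigma_r^+,\sigma_r^-)$ are independent and uniform, with means still given by~\eqref{eq:prior}. The slots are then independent.

Fix a slot, and let $P_0$ be the law of its data when the term $t$ is deleted from~\eqref{eq:prior}. All means, with or without this term, lie in $[\half,\half+\theta]$. Let $\Lambda^\varepsilon_{d,\sigma}$ be the likelihood ratio, relative to $P_0$, for adding $\gamma v_{t,\sigma}$ to the means on the columns $(r,d,\varepsilon,\cdot)$. At the true values $(d,\sigma)=(d_r,\sigma_r^\varepsilon)$,
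\[
\E\log\Lambda^\varepsilon_{d,\sigma}\le\frac{2pW\gamma^2}{1-4\theta^2}=(1-\eta)H+o(1),\qquad
\operatorname{Var}\big(\log\Lambda^\varepsilon_{d,\sigma}\big)\le16pW\gamma^2\le8H ,
\]
conditionally on the triple. The first bound is Taylor's formula for the Bernoulli divergence. The second holds because each observed outcome contributes at most $4\gamma$ in absolute value. By Chebyshev's inequality, both true likelihood ratios are at most $e^{(1-\eta/2)H}$ with probability $1-o(1)$.

Now let $\sigma\ne\sigma_r^-$, and let $\mu_u$ be the means under $P_0$ on the columns $(r,d_r,-,u)$. Orthogonality of $v_{t,\sigma}$ and $v_{t,\sigma_r^-}$ gives, again conditionally on the triple,
\[
\E\Lambda^-_{d_r,\sigma}=\prod_{u=1}^W\Big(1+\frac{p\gamma^2v_{t,\sigma}(u)v_{t,\sigma_r^-}(u)}{\mu_u(1-\mu_u)}\Big)\le\exp\Big(p\gamma^2\sum_{u=1}^W\Big|\frac1{\mu_u(1-\mu_u)}-4\Big|\Big)\le e^{C\theta^2H}\le2 .
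\]
By Markov's inequality, $G^{-1}\sum_{\sigma\ne\sigma_r^-}\Lambda^-_{d_r,\sigma}\le H$ with probability $1-o(1)$.

Given $(d_r,\sigma_r^+)=(d,\sigma)$, the data of the slot have density
\[
\mathcal L(d,\sigma)=\Lambda^+_{d,\sigma}\cdot\frac1G\sum_{\sigma'=1}^G\Lambda^-_{d,\sigma'}
\]
with respect to $P_0$. Since $e^{2H}=DG^2$ and $e^H\le DG$, the preceding bounds show that, with probability $1-o(1)$,
\[
\mathcal L(d_r,\sigma_r^+)\le\omega DG,\qquad\text{where }\omega=e^{-\eta H}+He^{-\eta H/2}=o(1).
\]
For any guess based on this slot, the probability that it is correct and that this inequality holds is at most
\[
\frac1{DG}\sum_{d,\sigma}\omega DG\cdot P_0\big(\text{guess}=(d,\sigma)\big)=\omega .
\]
Consequently, if $s_r$ is the largest posterior probability of a value of $(d_r,\sigma_r^+)$, then $\E s_r\le s$ for some deterministic $s=o(1)$ with $s>0$.

Finally, let $T$ be the number of correct guesses of an arbitrary rule that uses all the slots. Under the auxiliary prior and given the data, the $G$ successes are independent, with probabilities at most $s_1,\ldots,s_G$. The variables $s_r$ are also independent. Hence
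\[
\E_{\mathrm{aux}}\,s^{-T}\le\prod_{r=1}^G\E(1+s_r/s)\le2^G .
\]
The true prior is the auxiliary prior conditioned on $\sigma^+$ and $\sigma^-$ being permutations. This event has probability $(G!/G^G)^2\ge e^{-2G}$. Under the true prior, Jensen's inequality now gives
\[
\log(1/s)\,\E T\le\log\E s^{-T}\le\log\big(e^{2G}2^G\big)\le3G .
\]
As $s=o(1)$, the lemma follows. \qed

\subsection{Proof of convergence for the SST class}

It remains to prove part (a). Fix $p$ and write $r_n=n^2R_{n,1}(p)$.

\paragraph{Existence of the limit.}
The sample space is finite, so the estimators with values in $[0,1]^{n\times n}$ form a compact convex set, on which the risk is continuous and convex. By the minimax theorem, $r_n$ is the supremum of the unnormalized Bayes risks over finitely supported priors on $\C_1$.

Take two such priors, on $n$ and $n'$ items, and draw from them independently. Let every item of the first group beat every item of the second with probability one. The result is an SST matrix, and its Bayes risk is the sum of the two Bayes risks. Thus $r_{n+n'}\ge r_n+r_{n'}$. By Fekete's lemma, $pr_n/n=\lambda R_{n,1}(p)$ converges to its supremum $\kappa(p)$. By~\eqref{eq:up1}, $\kappa(p)\le C$.

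\paragraph{The limit is at least one.}
Fix an integer $B\ge8$. Let $z$ be uniform on $[B]$, and let $X=(\one\{b\ge z\})_{b\in[B]}$. Consider the Gaussian observation $\sqrt s\,X+N(0,I_B)$. Let $I(s)$ be its mutual information with $X$, and let $\mathrm{mmse}(s)$ be the Bayes risk for estimating $X$ in squared Euclidean norm. The identity of Guo, Shamai and Verd\'u~\cite{GSV} states that $I'(s)=\half\mathrm{mmse}(s)$.

Since $\mathrm{mmse}(s)\le B$, we have $I(1/B)\le\half$. At $s_1=16\log B$, thresholding each coordinate recovers $X$ except with probability at most $Be^{-s_1/8}=1/B$. Fano's inequality then gives $I(s_1)\ge\log B-\frac32$. Integrating $I'$ from $1/B$ to $s_1$ shows that some $s>0$ satisfies
\begin{equation}\label{eq:changepoint}
\frac s2\,\mathrm{mmse}(s)\ge\frac{\log B-2}{\log(16B\log B)} .
\end{equation}

Fix this $s$. For a large integer $W$, define $\gamma$ by $4pW\gamma^2=s$. Use~\eqref{eq:bipartite} with $\phi(x)=\gamma\one\{x\ge0\}$, with $W$ reference items of each score $b\in[B]$, and with independent uniform scores in $[B]$ for the $n-BW$ free items. Each free item poses a separate problem of estimating $X$, whose Bayes risk we denote by $\mathrm{mmse}_W$. Thus
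\[
r_n\ge2(n-BW)\,W\gamma^2\,\mathrm{mmse}_W ,
\]
and letting $n\to\infty$ gives $\kappa(p)\ge\frac s2\mathrm{mmse}_W$.

Now let $W\to\infty$. Given $X$, the $B$ log-likelihood ratios for $X_b=1$ against $X_b=0$ are independent. By the central limit theorem, they converge in law to $N((X_b-\half)s,\,s)$, which is their law in the Gaussian problem. The posterior variance of $X$ is the same bounded continuous function of these ratios in both problems. Hence $\mathrm{mmse}_W\to\mathrm{mmse}(s)$. Letting $B\to\infty$ in~\eqref{eq:changepoint} gives $\kappa(p)\ge1$. This completes the proof of Theorem~\ref{thm:partial}. \qed

\section{Discussion}\label{sec:discussion}

We have determined the order of the minimax risk for every number of SST components, and its leading constant for $2\le k=o(\sqrt n)$. A single ranking carries $n\log n$ nats of information, yet it contributes no logarithm to the risk, because nearby SST matrices place the items in nearly equivalent positions. With two or more rankings this is no longer true, and the leading constant counts the configurations that cancellation can hide.

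Two constants remain unknown. The first is $\kappa$. Our lower bound uses only one change point per item, and we do not know whether it is tight. The second is the constant in the range $k\gtrsim\sqrt n$, where we have found only the order $n^{-1/2}$. Finally, our estimators use exponentially large nets, and the results here do not address what can be achieved in polynomial time.

\end{document}
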